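\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myclaim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\poly}{\operatorname{poly}}

\title{On Distributed Approximation of the\\ Minimum Triangle Edge Transversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum triangle edge transversal is a cheapest set of edges whose removal leaves a graph without triangles. Censor-Hillel and Khoury proved that finding one exactly takes $\Omega(n^2/\log^2 n)$ rounds in the \congest model. Their proof distinguishes between optima that may differ by a single edge. We strengthen their theorem to hardness of approximation.

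For unweighted graphs, every constant $\delta>0$ and every $0\le\epsilon\le n^{-\delta}$, a $(1+\epsilon)$-approximation requires $\Omega(\min\{n^2/\log^2 n,\ n/(\epsilon\log n)\})$ rounds. The case $\epsilon=0$ is the earlier theorem. A randomized $\tilde O(n/\epsilon)$-round algorithm shows that this trade-off is tight up to polylogarithmic factors. Moreover, $\Omega(n^{1-\delta})$ rounds are needed already for $\epsilon=1/\log^C n$, where $C$ depends on $\delta$.

For graphs with polynomially bounded edge weights, the near-quadratic bound survives a constant relative error: there is an absolute constant $\epsilon_0>0$ for which a $(1+\epsilon_0)$-approximation requires $n^2/\polylog n$ rounds. All the lower bounds hold for randomized algorithms on networks of constant diameter.
\end{abstract}

\section{Introduction}

How far a network is from being triangle-free is measured by the least number of edges that meet all of its triangles. Finding such a set of edges is the \emph{minimum triangle edge transversal} (MTET) problem. We write $\tau(G)$ for the optimum, also in the version in which the edges have weights. A graph that is triangle-free can be told from one that is far from it in very few rounds~\cite{Even17,FO17}, but this gives little information about the value of $\tau(G)$.

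We work in the \congest model. The input is the communication network itself, its $n$ nodes have unbounded local computation, and every edge carries $O(\log n)$ bits in each synchronous round. The \local model places no limit on the messages.

The distributed study of MTET was initiated by Censor-Hillel and Khoury~\cite{CK24}. They gave a $(1+\epsilon)$-approximation in $\poly(\log n,1/\epsilon)$ \local rounds and a $3$-approximation in $O(\Delta\log n)$ \congest rounds, where $\Delta$ is the maximum degree. Their main theorem is that an exact solution needs $\Omega(n^2/\log^2 n)$ \congest rounds. Their hard instances have $\tau=\Theta(n^2)$ and the gap that they prove is one edge, so their theorem covers relative errors of order $1/n^2$. We ask how much of the hardness remains when the error is larger.

\subsection{Our Contribution}

Our lower bounds apply to randomized algorithms that succeed with probability $2/3$, on networks of constant diameter. They hold both for finding a transversal of cost at most $(1+\epsilon)\tau$ and for outputting a number in $[\tau,(1+\epsilon)\tau]$. The first one extends the theorem of~\cite{CK24} to a trade-off between time and error.

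\begin{theorem}\label{thm:tradeoff}
Fix $\delta>0$ and let $0\le\epsilon\le n^{-\delta}$. In the \congest model, a $(1+\epsilon)$-approximation of unweighted MTET requires
\[
\Omega\left(\frac{n^2}{(\epsilon n+\log n)\log n}\right)
\]
rounds. The same holds for an approximation with additive error $\epsilon n$.
\end{theorem}

Thus the full bound of $\Omega(n^2/\log^2 n)$ holds up to $\epsilon=(\log n)/n$, and from there on the bound is $\Omega(n/(\epsilon\log n))$. At the price of an arbitrarily small polynomial factor, the error may be inverse polylogarithmic.

\begin{theorem}\label{thm:polylog}
For every $\delta>0$ there is a constant $C$ such that, for $1/n\le\epsilon\le1/\log^C n$, a $(1+\epsilon)$-approximation of unweighted MTET requires $\Omega(n^{1-\delta}/\epsilon)$ rounds in the \congest model.
\end{theorem}

In particular, the $\poly(\log n,1/\epsilon)$-round scheme of~\cite{CK24} has no counterpart in \congest. With weights, we obtain a constant error and a near-quadratic bound at the same time.

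\begin{theorem}\label{thm:weighted}
There is an absolute constant $\epsilon_0>0$ such that a $(1+\epsilon_0)$-approximation of MTET with polynomially bounded positive integer edge weights requires $n^2/\polylog n$ rounds in the \congest model.
\end{theorem}

Theorem~\ref{thm:weighted} is tight up to polylogarithmic factors, since one node can learn the whole input in $O(n^2)$ rounds. Together with this trivial algorithm, the following one shows the same for Theorem~\ref{thm:tradeoff}. It also shows that Theorem~\ref{thm:weighted} is false without weights.

\begin{theorem}\label{thm:alg}
For every $0<\epsilon\le1$, there is a randomized \congest algorithm that, with high probability, finds a $(1+\epsilon)$-approximation of unweighted MTET in $O(n\log^5 n/\epsilon)$ rounds.
\end{theorem}

The constant $\epsilon_0$ comes from the PCP theorem, and we do not estimate it. For unweighted graphs and constant $\epsilon$ we prove only the upper bound.

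\subsection{Technical overview of the \congest lower bounds}

As in~\cite{CK24}, we reduce from set disjointness. Alice and Bob each build one side of a graph, and a cheap transversal must name an index at which both inputs are $1$.

\medskip\noindent\textbf{The Challenges.}
In an exact lower bound, each input bit can be stored in one edge. An approximate solution can afford to delete that edge, so we must make it expensive to lie about any single bit. We store the input in an error-correcting code, and we let the transversal contain a PCP of proximity which certifies that the named bit is $1$. This certificate stays on one side of the cut, and only an encoding of the index crosses it. However, a certificate for $K$ bits is longer than $K$, so this alone stores fewer than $n$ bits on $n$ nodes.

\medskip\noindent\underline{\textbf{Challenge 1:}}
For Theorem~\ref{thm:tradeoff} we need $\Omega(n^2)$ input bits in a graph with $\tau=O(n)$. We cut the input into pieces and write the encoding of each piece on one induced matching of a dense Ruzsa--Szemer\'edi graph. A solution selects the endpoints of one matching. Since the matching is induced, only the corresponding piece constrains the solution. A single checking gadget with $o(n)$ nodes then serves all the pieces.

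\medskip\noindent\underline{\textbf{Challenge 2:}}
In that construction a solution pays for all the nodes, while the gap is at most the size of one matching. For a constant relative gap we want the entire input to take part in every check. Here it helps that MTET selects edges. A hub that is joined to a triangle-free graph creates an instance of vertex cover on its own edges, and many hubs can share the same graph. We get $N$ independent checking gadgets of size $\tilde O(N)$ on only $\tilde O(N)$ nodes. Each hub stores a row of a matrix in its list of neighbors and certifies one entry of that row. One more gadget checks the resulting column.

\subsection{Related Work}

Reductions from two-party communication to \congest go back to Peleg and Rubinovich~\cite{PR00}. Near-quadratic bounds for exact problems appear in~\cite{ACKP21,BCD19}. Bachrach et al.~\cite{BCD19} and Efron, Grossman and Khoury~\cite{EGK20} use error-correcting codes to prove hardness of approximating maximum independent set, and we follow them in encoding the index that crosses the cut. Every approximation of MTET detects triangles, but the known lower bounds for triangle detection are only nearly logarithmic~\cite{AS25,Tri26}.

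Closest to Theorem~\ref{thm:alg} is the recent $O(n\log n/\epsilon)$-round $(1+\epsilon)$-approximation of Censor-Hillel~\cite{CH26} for unweighted vertex cover. It partitions the graph and gathers each part at one node. We use the same plan, and we adapt her choice of the gathering node. Her partition guarantees that few \emph{nodes} cover the edges between the parts, whereas we need few such \emph{edges}. We obtain this by edge sampling in the style of Karger~\cite{Karger99}.

PCPs of proximity are due to~\cite{BGHSV06,DR06}, and we turn their constraints into a conflict graph as in Feige et al.~\cite{FGLSS96}. PCPs and disjointness were combined, in a different way, for fine-grained complexity in~\cite{ARW17}. Hiding an input among induced matchings is familiar from streaming lower bounds~\cite{GKK12}. Reading one entry from every row of a matrix is familiar from private information retrieval~\cite{KO97}. The connection between MTET and vertex cover is from Kortsarz, Langberg and Nutov~\cite{KLN10}, and passing a choice along a line of triangles is from~\cite{CK24}.

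\section{Hardness of Approximating MTET}

\subsection{Preliminaries}

We write $[m]=\{1,\dots,m\}$. Circuits are Boolean with fan-in two, and their size includes their inputs and outputs. We use four known results. The first is the usual simulation argument~\cite{PR00,ACKP21}, combined with the $\Omega(K)$ randomized lower bound for disjointness~\cite{KS92}. Two strings \emph{intersect} if both are $1$ at some index.

\begin{fact}[Lower bound graphs]\label{fact:sim}
Let $G_{x,y}$, for $x,y\in\{0,1\}^K$, be graphs on a fixed set $V_A\cup V_B$ of $n$ nodes. Suppose that the edges and weights inside $V_A$ depend only on $x$, those inside $V_B$ depend only on $y$, and the cut consists of $c$ fixed edges with fixed weights. A \congest algorithm that decides on $G_{x,y}$, with probability $2/3$, whether $x$ and $y$ intersect takes $\Omega(K/(c\log n))$ rounds.
\end{fact}

Our graphs have constant diameter, so the cost of a given transversal can be computed in $O(1)$ rounds. It therefore suffices to find a number $M$, independent of the inputs, such that $\tau(G_{x,y})=M$ when the inputs intersect and $\tau(G_{x,y})>(1+\epsilon)M$ when they do not.

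The next fact follows from Spielman's codes~\cite{Spielman96} by repetition and padding.

\begin{fact}[Codes]\label{fact:code}
There is a constant $0<\kappa<1$ such that for all $h\ge1$ and $r\ge h/\kappa$ there is a map $E:\{0,1\}^h\to\{0,1\}^r$ with these properties: $E(w)$ begins with $w$, distinct codewords differ in at least $\kappa r$ positions, and $E$ has a circuit of size $O(r)$.
\end{fact}

All codes below are of this kind. \textbf{Throughout, we fix $\theta=\kappa/4$.}

The third fact is Dinur's construction of short assignment testers~\cite{Dinur07}, which builds on~\cite{BS08}; see also~\cite{GM07}.

\begin{fact}[PCPs of proximity]\label{fact:pcp}
For every $\theta'>0$ there is $\eta'>0$ such that the following holds. Let $\Phi$ be a satisfiable circuit of size $s$ on Boolean variables $X$. There are new variables $Y$ over a constant-size alphabet and a list of at most $s\polylog s$ constraints, each on $O(1)$ variables of $X\cup Y$, such that:
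\begin{enumerate}
\item Every assignment to $X$ that $\Phi$ accepts extends to one that satisfies all the constraints.
\item If an assignment violates at most an $\eta'$ fraction of the constraints, then its restriction to $X$ differs from some accepted assignment in at most $\theta'|X|$ positions.
\end{enumerate}
\end{fact}

A matching is \emph{induced} if its endpoints span no other edge. The last fact is Theorem 2.6 in the arXiv version of Alon, Moitra and Sudakov~\cite{AMS12}, after adding isolated nodes and passing to the bipartite double cover.

\begin{fact}[Dense Ruzsa--Szemer\'edi graphs]\label{fact:ams}
For every fixed $\gamma>0$ and all large $N$, there is a bipartite graph with $N$ nodes on each side and $\Omega(N^2)$ edges, whose edges are partitioned into at most $N^{1+\gamma}$ induced matchings.
\end{fact}

\subsection{From Selection Problems to Triangles}\label{sec:systems}

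We describe all our constructions as selection problems of the following form.

\begin{definition}[Modules and systems]
A \emph{module} is a family of disjoint nonempty finite sets, called \emph{cells}, whose elements are \emph{options}. Every cell has a positive integer weight, and some pairs of options from different cells are declared to be \emph{conflicts}.

A \emph{system} over a list of modules consists of blocks and links. A \emph{block} is a copy of a module in which some options may be \emph{disabled}, though not all the options of a cell. Every module has at least one block. A \emph{link} is a pair of non-disabled options in blocks of two different modules. Its weight is the smaller of the weights of their cells.

A \emph{selection} picks at most one non-disabled option from each cell of each block, without picking both options of a link, or both options of a conflict within a block. A cell is \emph{missed} if nothing is picked from it. The \emph{loss} of a selection is the total weight of the missed cells, and $\lambda$ denotes the minimum loss.
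\end{definition}

A cell is \emph{binary} if its options are named $0$ and $1$. To \emph{tie} two binary cells is to add the two links between their options of different names.

\medskip\noindent\textbf{The cell gadget.}
For a cell with $m$ options, take $m$ disjoint $5$-cycles $(t_i,a_i,c_i,d_i,b_i)$, add the edges $\{b_i,a_{i+1}\}$ for $i<m$, and delete $a_1$ and $b_m$. The result is triangle-free and has $5m-2$ nodes. We call $t_i$ the \emph{terminal} of the $i$th option.

\begin{myclaim}\label{clm:gadget}
An independent set of the gadget has at most $2m$ nodes, and at most $2m-1$ if it contains no terminal. For every $i$, there is an independent set of size $2m$ whose only terminal is $t_i$.
\end{myclaim}

\begin{proof}
Each $5$-cycle contributes at most two nodes. The $2m-1$ edges $\{c_i,d_i\}$ and $\{b_i,a_{i+1}\}$ form a perfect matching of the non-terminals. For the last statement, take $\{b_l,c_l:l<i\}\cup\{t_i,c_i\}\cup\{a_l,d_l:l>i\}$.
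\end{proof}

\noindent\textbf{The graph of a system.} The graph has three kinds of edges.

\underline{Template edges:} Every module has one \emph{template}, regardless of its number of blocks. The template contains two gadgets for each cell, a first and a second. The first terminal of an option $o$ is joined to the second terminal of an option $o'$ whenever $o$ and $o'$ conflict or are distinct options of one cell. The template is triangle-free, because the edges among terminals form a bipartite graph and a non-terminal has neighbors only in its own gadget. For a template node $u$, let $\omega(u)$ be the weight of its cell. A template edge $\{u,v\}$ weighs $\min\{\omega(u),\omega(v)\}$ times the number of blocks of the module.

\underline{Spokes:} Every block has a new node, its \emph{hub}. The hub is joined by a \emph{spoke} of weight $\omega(u)$ to every node $u$ of the template of its module, except for the terminals of the options that the block disables.

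\underline{Link edges:} For a link, let $u,u'$ be the first terminals of its options and let $g,g'$ be the hubs of their blocks. Add three new nodes $z_1,z_2,z_3$, and make every three consecutive nodes of
\[
u,\ g,\ z_1,\ z_2,\ z_3,\ g',\ u'
\]
a triangle. Call these triangles $T_1,\dots,T_5$. They use the spokes $\{g,u\}$ and $\{g',u'\}$, together with nine new edges. Each new edge gets the weight of the link.

If the modules have $q$ options in total and there are $b$ blocks and $\ell$ links, then the graph has at most $10q+b+3\ell$ nodes. Define
\begin{equation}\label{eq:M}
M=\sum_{P}2\,\omega(P)\bigl(3|P|-2-\mathrm{dis}(P)\bigr)+2\sum_{e}\omega(e).
\end{equation}
Here $P$ ranges over the cells of all blocks, $e$ ranges over the links, $\omega$ denotes weight, and $\mathrm{dis}(P)$ is the number of disabled options of $P$.

\begin{lemma}\label{lem:graph}
The graph $G$ of a system satisfies $\tau(G)\ge M+\lambda$. If $\lambda=0$, then $\tau(G)=M$.
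\end{lemma}

\begin{proof}
We first list the triangles. Hubs are pairwise non-adjacent and templates are triangle-free. Hence a triangle without a node $z_i$ consists of a template edge and two spokes of one hub. In the sequence of a link, nodes that are three or more positions apart are non-adjacent, because the link joins different modules. So the only other triangles are the triangles $T_1,\dots,T_5$ of the links.

Consider one link. A transversal contains at least two of its new edges, since $T_2$ and $T_4$ are edge-disjoint. If it contains neither of the two spokes, then it contains at least three new edges, since $T_1,T_3,T_5$ are edge-disjoint. Two new edges suffice once a spoke is taken: $\{z_1,z_2\}$ and $\{z_3,g'\}$ go with $\{g,u\}$, and $\{g,z_1\}$ and $\{z_2,z_3\}$ go with $\{g',u'\}$.

Take an optimal transversal. Replace each of its template edges by all the spokes at the lighter endpoint of that edge. For each link of which it contains neither spoke, replace its new edges by the lighter spoke and two new edges. These changes keep all triangles covered and do not increase the cost.

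Now, in each block, the nodes whose spokes are present but not taken form an independent set $I$ of the template. If $I$ contains a terminal in both gadgets of a cell, then these terminals belong to the same option, and we pick that option. The picked options are not disabled. They contain no conflict because $I$ is independent, and no link because every link has a taken spoke. So they form a selection.

By Claim~\ref{clm:gadget}, at least $3|P|-2-\mathrm{dis}(P)$ spokes are taken in each gadget of a cell $P$. If $P$ is missed, then at least one more is taken in one of its two gadgets. Adding two edges per link gives $\tau(G)\ge M+\lambda$.

Finally, suppose that a selection misses no cell. For each block and gadget, choose the independent set of Claim~\ref{clm:gadget} whose only terminal is that of the picked option. For each block, the union of these sets is independent in the template. Take the spokes of the block to all the other nodes. Every link then has a taken spoke, and two new edges per link complete a transversal of cost $M$.
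\end{proof}

The remaining properties that we need can be read off the construction.

\begin{observation}\label{obs:graph}
The graph $G$ of a system has the following properties.
\begin{enumerate}
\item If all cells have weight $1$ and every module has one block, then all edges have weight $1$ and $M\le|V(G)|$.
\item The node set and the number $M$ do not depend on the conflicts. They depend on the disabled options only through the numbers $\mathrm{dis}(P)$.
\item Divide the modules between Alice and Bob. Give each player their templates, their hubs and the new nodes of the links among their blocks, and give Alice the new nodes of the other links. The cut then has three edges for each link between the players.
\item If every two blocks are connected by a chain of $O(1)$ linked blocks, then $G$ has diameter $O(1)$.
\end{enumerate}
\end{observation}

To reach exactly $n$ nodes, we attach leaves to one of Alice's hubs. This creates no triangles.

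\subsection{Enforcing a Rule Robustly}

Consider at most four disjoint \emph{groups} of cells. In each group, the options of every cell are named by distinct bit strings of a common length. A \emph{choice} picks one option from every cell of these groups. A \emph{rule of complexity $s$} is a nonempty set of choices for which some circuit of size $s$ accepts exactly the concatenated names of these choices. A selection \emph{agrees} with a choice on a cell if it picks the same option there.

\begin{lemma}\label{lem:checker}
There is an absolute constant $\eta>0$ with the following property. Given a rule of complexity $s$, one can add a group of \emph{checker cells}, and conflicts that each involve a checker cell, such that:
\begin{enumerate}
\item There are between $s$ and $s\polylog s$ checker cells, with $O(1)$ options each.
\item Every choice in the rule extends to all the checker cells without using any of the added conflicts.
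\item If a selection misses at most an $\eta$ fraction of every group, including the checker group, then it agrees with some choice in the rule on all but a $\theta$ fraction of every original group.
\end{enumerate}
\end{lemma}

\begin{proof}
In a group of $k$ cells, the names have length at most $s/k$. Give each cell of the group its own set of $\lceil s/(\kappa k)\rceil$ Boolean variables, and identify each of its options with the assignment that spells the codeword of its name. The set $X$ of all these variables has size at most $8s/\kappa$. A circuit of size $O(s)$ accepts exactly the encoded choices of the rule: it reads the names from the beginnings of the codewords, encodes them again, compares, and runs the circuit of the rule.

Apply Fact~\ref{fact:pcp} to this circuit with $\theta'=\theta\kappa/16$, and let $\eta=\min\{\eta',\theta/2\}$. Repeat the whole list of constraints, if needed, until its length is at least $s$. Every constraint becomes a checker cell whose options are its satisfying assignments. Two options from different cells conflict if they give different values to some variable. Items 1 and 2 follow.

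For Item 3, the picked options are consistent partial assignments. Extend their union arbitrarily to all the variables. Only the constraints of missed cells can be violated. So, on $X$, this assignment differs from the encoding of some choice in the rule in at most $\theta'|X|\le\theta s/2$ positions. In a group of $k$ cells, a cell whose picked option differs from this choice accounts for at least $s/k$ of these positions. There are thus at most $\theta k/2$ such cells, and at most $\theta k/2$ cells are missed.
\end{proof}

\subsection{The Lower Bounds for Unweighted Graphs}

We store the inputs in graphs of the following kind.

\begin{definition}[A table]
An \emph{$(r,t,\sigma,s)$-table} is a bipartite graph whose sides are partitioned into \emph{classes} $L_1,\dots,L_r$ and $R_1,\dots,R_r$, each of size at most $\sigma$, and whose edges are partitioned into matchings $M_j$, $j\in J$, where $|J|=t$. We require that:
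\begin{enumerate}
\item For every $j\in J$ we have $|M_j|\ge(1-\theta)r$, and there is a set $V_j$ with exactly one node of each class such that the edges inside $V_j$ are exactly those of $M_j$.
\item The elements of $J$ are bit strings of length $O(\log r)$. A circuit of size $s$ tests whether a string $j$ is in $J$, and if so lists the nodes of $V_j$ class by class.
\end{enumerate}
\end{definition}

Fix a table with $r$ large, and let $h=\lfloor\kappa r\rfloor$. The inputs have $K=th$ bits. We view $x$ as a list of pieces $x_j\in\{0,1\}^h$, $j\in J$, and likewise for $y$. Let $E:\{0,1\}^h\to\{0,1\}^r$ be a code. Let $k$ be an integer with $k_0\le k\le r$, where $k_0=O(\log r)$ is large enough for a code $E'$ that maps the pairs $(j,i)\in J\times[h]$ to $\{0,1\}^k$.

\medskip\noindent\textbf{The fixed construction.}
Each player has one module with one block. All weights are $1$ and nothing is disabled. The module has three groups:
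\begin{itemize}
\item $r$ \emph{left cells}, of which the $p$th has the options $L_p\times\{0,1\}$;
\item $r$ \emph{right cells}, of which the $p$th has the options $R_p$;
\item $k$ binary \emph{port cells}.
\end{itemize}
The rule contains one choice for every triple $(j,i,w)\in J\times[h]\times\{0,1\}^h$ with $w_i=1$. In this choice, the $p$th left cell holds the node of $V_j\cap L_p$ and the bit $E(w)_p$, the $p$th right cell holds the node of $V_j\cap R_p$, and the ports spell $E'(j,i)$. A circuit can read $j$, $i$ and $w$ from the beginnings of the two codewords, test that they form such a triple, and recompute the whole choice. Hence the rule has complexity $O(s)$. We add the checker of Lemma~\ref{lem:checker}, which has at least $r$ cells. Finally, we tie each of Alice's ports to Bob's port with the same index.

\medskip\noindent\textbf{Adding conflicts for the strings $x$ and $y$.}
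For every $j\in J$ and every edge $\{u,v\}\in M_j$ with $u\in L_p$, Alice adds a conflict between the left option $(u,1-E(x_j)_p)$ and the right option $v$. Bob does the same with $y$. Let $G_{x,y}$ be the graph of this system.

\begin{lemma}\label{lem:unweighted}
If $x$ and $y$ intersect, then $\tau(G_{x,y})=M$. Otherwise, $\tau(G_{x,y})>M+\eta k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:graph}, it suffices to show that $\lambda=0$ in the first case and $\lambda>\eta k$ in the second.

Suppose that $(x_j)_i=(y_j)_i=1$. Alice uses the choice $(j,i,x_j)$, Bob uses $(j,i,y_j)$, and both extend their choices to their checkers. Their ports hold the same bits. An input conflict between two of Alice's options would come from an edge inside $V_j$, and so from an edge $\{u,v\}\in M_j$ with $u\in L_p$ for some $p$. That conflict involves $(u,1-E(x_j)_p)$, which she has not picked. The same holds for Bob, so $\lambda=0$.

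Conversely, suppose that some selection has loss at most $\eta k$. Every group has at least $k$ cells, so Lemma~\ref{lem:checker} gives a choice $(j,i,w)$ that agrees with the selection on all but a $\theta$ fraction of each of Alice's three groups. The edges of $M_j$ touch distinct classes. Hence, for at least $(1-3\theta)r$ edges $\{u,v\}\in M_j$, the selection picks both $(u,E(w)_p)$ and $v$, where $u\in L_p$. These two options do not conflict, so $E(w)_p=E(x_j)_p$. Since $3\theta<\kappa$, we get $w=x_j$, and therefore $(x_j)_i=1$.

In the same way, Bob's side gives a pair $(j',i')$ with $(y_{j'})_{i'}=1$. For at least $(1-2\theta)k$ indices, the ports of both players agree with the respective choices. The ports are tied, so $E'(j,i)$ and $E'(j',i')$ coincide at these indices. Thus $(j,i)=(j',i')$, and the inputs intersect.
\end{proof}

\begin{lemma}\label{lem:tablebound}
Suppose that there is an $(r,t,\sigma,s)$-table for which $n$ is at least the number of nodes of $G_{x,y}$, which is $O(r\sigma+s\polylog s)$ for every $k\le r$. If $\lceil\epsilon n/\eta\rceil+k_0\le r$, then approximating unweighted MTET on $n$ nodes within a factor of $1+\epsilon$, or within an additive error of $\epsilon n$, requires
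\[
\Omega\left(\frac{tr}{(\epsilon n+\log n)\log n}\right)-O(1)
\]
rounds.
\end{lemma}

\begin{proof}
Take $k=\lceil\epsilon n/\eta\rceil+k_0$ and pad the graph to $n$ nodes. By Observation~\ref{obs:graph}, the graph is unweighted, its diameter is $O(1)$, its cut has $6k$ edges, and $M\le n$ is independent of the inputs. The gap in Lemma~\ref{lem:unweighted} is larger than $\eta k\ge\epsilon n\ge\epsilon M$. Now apply Fact~\ref{fact:sim} with $K=\Omega(tr)$.
\end{proof}

It remains to construct tables. The graphs of Fact~\ref{fact:ams} have the right density, but they come without classes and without a small circuit. A random partition supplies the former and a tensor power supplies the latter.

\begin{myclaim}\label{clm:dense}
For every fixed $0<\gamma\le1/2$ and all large $N$, there is a table with $r=\Theta(N^{1-\gamma})$, $r\sigma=O(N)$, $tr=\Omega(N^2)$ and $s=O(r\log N)$.
\end{myclaim}

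\begin{proof}
Let $N_0=\lfloor N^{1/6}\rfloor$, $r_0=\lceil N_0^{1-\gamma}\rceil$ and $\beta=\theta/12$. Take the graph of Fact~\ref{fact:ams} with $N_0$ nodes per side and at most $N_0^{1+\gamma/4}$ matchings. Delete the matchings that have fewer than $N_0^{1-\gamma/2}$ edges. This removes $o(N_0^2)$ edges.

Put every node independently into one of $r_0$ classes on its side, uniformly at random. By the Chernoff bound and a union bound, there is an outcome in which every class has at most $2N_0/r_0$ nodes, and contains at most $(1+\beta)|H|/r_0$ endpoints of each remaining matching $H$. Indeed, there are polynomially many such quantities, and each is binomial with mean $\Omega(N_0^{\gamma/2})$.

View a matching $H$ as a bipartite multigraph on the classes. By K\H{o}nig's edge coloring theorem, it splits into at most $(1+\beta)|H|/r_0$ submatchings, each of which touches every class at most once. The amounts by which their sizes fall short of $r_0$ add up to at most $\beta|H|$. So at most $|H|/(2r_0)$ of them have fewer than $(1-2\beta)r_0$ edges. We delete these, losing at most half of $H$.

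We are left with $t_0$ induced matchings, each with between $(1-2\beta)r_0$ and $r_0$ edges, where $t_0r_0=\Omega(N_0^2)$ and $t_0\le N_0^2$. Add an isolated node to every class. For the $j$th matching, let $V_j$ consist of its endpoints and of the added nodes of the classes that it does not touch. The edges inside $V_j$ are exactly those of the matching.

Now take the sixth tensor power. The nodes on each side are the $6$-tuples of nodes on that side, and two tuples are adjacent if they are adjacent in every coordinate. The classes are the products of classes. For $j=(j_1,\dots,j_6)\in[t_0]^6$, the matching $M_j$ is the product of the six matchings, and each side of $V_j$ is the product of the corresponding sides of $V_{j_1},\dots,V_{j_6}$. The edges inside $V_j$ are exactly $M_j$. With $r=r_0^6$ and $t=t_0^6$, we have $|M_j|\ge(1-2\beta)^6r\ge(1-\theta)r$, $r\sigma=O(N)$ and $tr=\Omega(N^2)$.

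The circuit looks up $V_{j_1},\dots,V_{j_6}$ in hard-wired lists, using $O(t_0r_0\log N)=O(\sqrt N\log N)$ gates. It then writes out the $2r$ tuples. Its size is $O(r\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We may assume that $\delta\le1$. Use Claim~\ref{clm:dense} with $\gamma=\delta/2$. Since $s\polylog s=o(N)$, the graph $G_{x,y}$ has $O(N)$ nodes, so we can choose $N=\Theta(n)$ for which it has at most $n$ nodes. We have $r=\Theta(n^{1-\delta/2})$ and $\epsilon n\le n^{1-\delta}$, so Lemma~\ref{lem:tablebound} applies for all large $n$. As $tr=\Omega(n^2)$, it gives the stated bound.
\end{proof}

For larger errors we need larger matchings. We use vectors of equal length, in the manner of Behrend~\cite{Behrend46} and of Ruzsa and Szemer\'edi~\cite{RS78}; see also~\cite{FLN02}.

\begin{myclaim}\label{clm:sphere}
Fix an integer $a\ge1$. For all large $d$, there is a table with $r=(\lceil1/\theta\rceil d^{a+1})^d$, $t\ge r^{a/(a+1)-o(1)}$, $\sigma=\poly(d)$ and $s=r\poly(d)$.
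\end{myclaim}

\begin{proof}
Let $Q=d^a$ and $B=\lceil1/\theta\rceil dQ$. Let $J$ be a largest set of vectors in $[Q]^d$ that have the same Euclidean length. Then $|J|\ge Q^d/(dQ^2)=r^{a/(a+1)-o(1)}$, where $r=B^d$.

On each side, there is a class $\{p\}\times[dBQ]$ for every $p\in[B]^d$. The set $V_j$ consists of the nodes $(p,\langle p,j\rangle)$ on both sides. The matching $M_j$ joins the left node $(p,\langle p,j\rangle)$ to the right node $(p+j,\langle p+j,j\rangle)$ whenever $p$ and $p+j$ are in $[B]^d$. An edge determines $j$, so the matchings are disjoint. Also, $|M_j|\ge(B-Q)^d\ge(1-\theta)r$.

If an edge of $M_{j'}$ lies inside $V_j$, then $\langle p,j'\rangle=\langle p,j\rangle$ and $\langle p+j',j'\rangle=\langle p+j',j\rangle$ for some $p$. Subtracting gives $\langle j',j'\rangle=\langle j',j\rangle$. Since the two vectors have the same length, $j=j'$.

The circuit tests the length of $j$ and computes $r$ inner products, with $\poly(d)$ gates for each.
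\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polylog}]
Choose $a$ with $1/(a+1)<\delta$. With the table of Claim~\ref{clm:sphere}, the graph $G_{x,y}$ has at most $rd^{c}$ nodes, for a constant $c$ that depends on $a$. Take the largest $d$ with $rd^c\le n$. Increasing $d$ by one multiplies $rd^c$ by $\poly(d)$, and $d\le\log n$. Hence $r\ge n/\polylog n$ and $t\ge n^{a/(a+1)-o(1)}$. If $C$ is large enough, then Lemma~\ref{lem:tablebound} applies to every $\epsilon\le1/\log^Cn$. For $\epsilon\ge1/n$, it gives a bound of $n^{a/(a+1)-o(1)}/\epsilon=\Omega(n^{1-\delta}/\epsilon)$.
\end{proof}

\subsection{A Near-Quadratic Lower Bound for a Constant Factor}

Let $N$ be large and let $h=\lfloor\kappa N\rfloor$. The inputs $x$ and $y$ are now $h\times h$ binary matrices. Fix codes $E:\{0,1\}^h\to\{0,1\}^N$ and $E':[h]^2\to\{0,1\}^k$, where $k=O(\log N)$. Write $x^j$ for the $j$th column of $x$. Encoding every column gives a matrix with $N$ rows,
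\[
\tilde x_u=\bigl(E(x^1)_u,\dots,E(x^h)_u\bigr)\in\{0,1\}^h,\qquad u\in[N].
\]
Taking the $j$th entry of every row yields the codeword $E(x^j)$.

\medskip\noindent\textbf{The fixed construction: modules and links.}
Each player has their own two modules.

\underline{The row module} has three groups of binary cells: $N$ \emph{data cells}, $k$ \emph{port cells} and one \emph{answer cell}. Its rule contains a choice for every $(i,j,w)\in[h]^2\times\{0,1\}^h$. In this choice the data cells spell $E(w)$, the ports spell $E'(i,j)$ and the answer is $w_j$.

\underline{The column module} has two groups of binary cells: $N$ data cells and $k$ port cells. Its rule contains a choice for every $(i,j,w)$ with $w_i=1$. In this choice the data cells spell $E(w)$ and the ports spell $E'(i,j)$.

Both rules have complexity $O(N)$, and we add the checker of Lemma~\ref{lem:checker} to each module. Each player has one column block and $N$ row blocks. We tie the ports of every row block to the corresponding ports of the same player's column block. We tie the answer cell of the $u$th row block to the $u$th data cell of that column block. Finally, we tie the ports of Alice's column block to those of Bob's.

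\medskip\noindent\textbf{The fixed construction: weights.}
Let $Z$ be $N$ times the product of the sizes of the seven groups of the two modules, including the checker groups. In a group with $m$ cells, each cell weighs $Z/m$ in the column module and $Z/(Nm)$ in the row module. These weights are integers, and $Z=\poly(N)$. Thus every group of a column block has total weight $Z$, and every group of a row block has total weight $Z/N$.

\medskip\noindent\textbf{Disabling options for the matrices $x$ and $y$.}
In the $p$th data cell of her $u$th row block, Alice disables the option $1-E(\tilde x_u)_p$. Bob does the same with $y$. These cells take part in no link. Let $G_{x,y}$ be the graph of this system.

\begin{myclaim}\label{clm:params}
The graph $G_{x,y}$ has $N\polylog N$ nodes, polynomially bounded weights, constant diameter and a cut of $O(\log N)$ edges. The number $M$ does not depend on the inputs, and $M\le C_0Z$ for an absolute constant $C_0$.
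\end{myclaim}

\begin{proof}
The four modules have $N\polylog N$ options in total. There are $2N+2$ blocks and $O(Nk)$ links, of which $2k$ go between the players. Exactly one option is disabled in every data cell of a row block, whatever the inputs are. With Observation~\ref{obs:graph}, this proves everything except the bound on $M$.

The cells of all blocks have total weight $14Z$, and each has $O(1)$ options. Each player has $2Nk$ links of weight $Z/(Nk)$ at the row ports, and $2N$ links of weight $Z/N$ at the answer cells. The $2k$ links between the players weigh $Z/k$ each. So \eqref{eq:M} gives $M=O(Z)$.
\end{proof}

\begin{lemma}\label{lem:weighted}
If $x$ and $y$ intersect, then $\tau(G_{x,y})=M$. Otherwise, $\tau(G_{x,y})>M+\theta\eta Z$.
\end{lemma}

\begin{proof}
Again we bound $\lambda$ and apply Lemma~\ref{lem:graph}. Suppose that $x_{ij}=y_{ij}=1$. Alice uses the choice $(i,j,\tilde x_u)$ in her $u$th row block and $(i,j,x^j)$ in her column block, and extends these choices to the checkers. Bob acts likewise. No disabled option is picked, and all the ports spell $E'(i,j)$. The answer of Alice's $u$th row is $(\tilde x_u)_j=E(x^j)_u$, which is the bit in the data cell tied to it, and similarly for Bob. Hence $\lambda=0$.

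Conversely, take a selection of loss at most $\theta\eta Z$, and consider Alice's side. At most an $\eta$ fraction of each group of her column block is missed. Lemma~\ref{lem:checker} gives a choice $(i,j,w)$ with $w_i=1$ that agrees with the selection on all but a $\theta$ fraction of the data cells and of the ports of this block.

Call a row block \emph{good} if its missed cells have total weight at most $\eta Z/N$. At most $\theta N$ of Alice's row blocks are not good. In a good row block $u$, at most an $\eta$ fraction of each group is missed, so Lemma~\ref{lem:checker} gives a choice $(i',j',w')$ for this block. We determine it group by group.
\begin{itemize}
\item The only available options in the data cells spell $E(\tilde x_u)$. So $E(w')$ and $E(\tilde x_u)$ differ in at most $\theta N$ positions, and $w'=\tilde x_u$.
\item The ports are tied to those of the column block. So $E'(i',j')$ and $E'(i,j)$ differ in at most $2\theta k$ positions, and $(i',j')=(i,j)$.
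\item The answer group has a single cell and $\theta<1$, so the selection agrees with the choice there. It picks the bit $w'_{j'}=E(x^j)_u$.
\end{itemize}
For at least $(1-2\theta)N$ indices $u$, the $u$th row block is good and the selection picks $E(w)_u$ in the $u$th data cell of the column block. For these indices, the tie gives $E(w)_u=E(x^j)_u$. Hence $w=x^j$, and $x_{ij}=w_i=1$.

Bob's side likewise gives a pair at which $y$ is $1$. The ports of the two column blocks are tied, so the codewords of the two pairs differ in at most $2\theta k$ positions. The pairs are therefore equal, and the inputs intersect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Let $\epsilon_0=\theta\eta/C_0$. Choose $N=n/\polylog n$ so that $G_{x,y}$ has at most $n$ nodes, and pad it to $n$ nodes. By Claim~\ref{clm:params} and Lemma~\ref{lem:weighted}, $\tau(G_{x,y})$ equals $M$ if the inputs intersect and exceeds $(1+\epsilon_0)M$ otherwise. Fact~\ref{fact:sim}, with $K=h^2$ and a cut of $O(\log n)$ edges, gives a lower bound of $\Omega(N^2/\log^2n)=n^2/\polylog n$ rounds.
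\end{proof}

\section{A $(1+\epsilon)$-Approximation for MTET in the \congest Model}

We now prove Theorem~\ref{thm:alg}. The algorithm removes at most $\epsilon\tau$ edges so that each remaining part can be gathered at one node and solved there.

First, the nodes exchange their lists of neighbors in $O(n)$ rounds and discard the edges that lie in no triangle. From now on, $G$ is the remaining graph. The nodes then run the $3$-approximation of~\cite[Theorem~3]{CK24}, in $O(n\log n)$ rounds. Let $W$ be the set of endpoints of the edges that it outputs, so $|W|\le6\tau$. Every triangle has at least two nodes in $W$, and hence every edge of $G$ has an endpoint in $W$. One such endpoint is designated as the \emph{owner} of the edge. For a set of nodes $U$, let $\mu(U)=|U\cap W|$.

\begin{lemma}\label{lem:gather}
Let $G[S]$ be connected with at least one edge, and let $0<\phi\le1$. In $O(n\log^3n/\phi)$ rounds, using only the edges of $G[S]$, one can with high probability partition $S$ into a set $A$ and further parts such that:
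\begin{enumerate}
\item Every part $U$ other than $A$ has $\mu(U)\le\mu(S)/2$.
\item At most $2\phi\mu(S)$ edges join different parts.
\item Some node of $S$ receives every edge of $G[A]$ from its owner.
\end{enumerate}
\end{lemma}

\begin{proof}
In $O(n)$ rounds, the nodes of $S$ build a spanning tree $F$ of $G[S]$ and all learn it. Let $L=\Theta(\log n)$ be an integer with a sufficiently large constant. We gather denser and denser samples of the edges, and use each sample to route the next.

Stage $i=0,1,\dots$ has an active set $A_i$, where $A_0=S$, and a rate $p_i=\min\{1,2^i/n\}$. The owners sample every edge of $G[A_i]$ independently with probability $p_i$. The sample $E_i$ is delivered to a node $v_i$, as described below. When $p_i=1$, we stop with $A=A_i$, which gives Item 3.

\medskip\noindent\textbf{Properties of the sample.}
For $U\subseteq S$, let $e_i(U)$ be the number of edges of $G[A_i]$ with exactly one endpoint in $U$. Give each edge of $E_i$ capacity $1$ and each edge of $F$ an additional capacity of $L$. Let $c_i(U)$ be the capacity of the cut $(U,S\setminus U)$. With high probability,
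\begin{equation}\label{eq:cuts}
p_i\,e_i(U)\le2c_i(U)\qquad\text{for all }U\subseteq S.
\end{equation}
To see this, condition on $A_i$. The cases $U=\emptyset$ and $U=S$ are trivial. There are at most $2n^f$ sets $U$ whose cut contains exactly $f\ge1$ edges of $F$. For such a set, \eqref{eq:cuts} is immediate if $p_ie_i(U)\le2fL$. Otherwise, by the Chernoff bound, it fails with probability at most $e^{-p_ie_i(U)/8}\le e^{-fL/4}$. A union bound proves \eqref{eq:cuts}. The Chernoff bound also shows that, with high probability, every node that owns $m$ edges of $G[A_i]$ samples at most $2p_im+L$ of them.

\medskip\noindent\textbf{Splitting off parts.}
If $p_i<1$, the node $v_i$ sets $A=A_i$ and locally repeats the following step as long as possible. It finds a set $U\subseteq S$ with
\[
\mu(U\cap A)\le\mu(A)/2\qquad\text{and}\qquad c_i(U)<\phi p_i\,\mu(U\cap A),
\]
declares $U\cap A$ to be a part, and removes it from $A$. The final set is $A_{i+1}$. It is nonempty, because a step removes at most half of $\mu(A)$. Learning $W\cap S$ and announcing the parts takes $O(n)$ rounds over $F$.

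Item 1 is immediate. By \eqref{eq:cuts}, a step separates at most $e_i(U)\le2\phi\mu(U\cap A)$ edges. The parts are disjoint, so Item 2 follows. Since no further step is possible, every $U\subseteq S$ satisfies
\begin{equation}\label{eq:expansion}
c_i(U)\ge\phi p_i\min\{\mu(U\cap A_{i+1}),\ \mu(A_{i+1}\setminus U)\}.
\end{equation}

\medskip\noindent\textbf{A flow for the next sample.}
The sample $E_0$ has $O(nL)$ edges and is gathered over $F$. For $E_{i+1}$, write $A=A_{i+1}$. Adapting~\cite{CH26}, let $v_{i+1}$ be a node of $A$ with the largest number $d$ of neighbors in $W\cap A$. Every edge has an endpoint in $W$, so $G[A]$ has at most $nd$ edges.

Fix a nonempty set $U\subseteq S\setminus\{v_{i+1}\}$, and let $m(U)$ be the number of edges of $G[A]$ owned by its nodes. We claim that
\[
m(U)\le\frac{3n\,c_i(U)}{\phi p_i}.
\]
If $\mu(U\cap A)\le\mu(A\setminus U)$, this follows from $m(U)\le n\mu(U\cap A)$ and \eqref{eq:expansion}. Otherwise, count the neighbors of $v_{i+1}$ inside and outside $U$. By \eqref{eq:cuts} and \eqref{eq:expansion},
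\[
d\le e_i(U)+\mu(A\setminus U)\le\frac{3c_i(U)}{\phi p_i},
\]
and the claim follows from $m(U)\le nd$.

As $c_i(U)\ge L$, the nodes of $U$ hold at most $4p_im(U)+nL\le Tc_i(U)$ edges of $E_{i+1}$, where $T=\lceil13n/\phi\rceil$. By the max-flow min-cut theorem, there is an integral acyclic flow in $E_i\cup F$ that sends one unit to $v_{i+1}$ for every edge of $E_{i+1}$, starting at its owner, with at most $T(L+1)$ units on any edge.

\medskip\noindent\textbf{Delivering the sample.}
In $O(n)$ rounds over $F$, the node $v_i$ learns $v_{i+1}$ and the number of edges that each node has sampled. It computes the flow. It broadcasts the flow values on $F$, and it sends the value on each edge of $E_i$ to the owner of that edge by running the previous delivery backwards. The owners inform the other endpoints.

Number the units of flow on every edge. Each node other than $v_{i+1}$ matches its incoming units and its own sampled edges to its outgoing units. A message carries a sampled edge and the number of its current unit. It therefore follows a fixed path of length less than $n$, and every edge lies on at most $T(L+1)$ paths.

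We schedule the messages with random delays~\cite{LMR94}. Each message waits a uniformly random number of phases in $[T(L+1)]$ and then crosses one edge per phase. The expected load of an edge in a phase is at most $1$, so phases of $O(\log n)$ rounds suffice with high probability. A stage thus takes $O((TL+n)\log n)=O(n\log^2n/\phi)$ rounds, and there are $O(\log n)$ stages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\phi=\epsilon/(12(1+\log_2n))$. Apply Lemma~\ref{lem:gather} in parallel to the components of $G$ that contain an edge. The node that receives $G[A]$ computes a minimum triangle edge transversal of $G[A]$, and notifies the owners by running the last delivery backwards. These edges and all the edges between different parts enter the solution. We then recurse, in parallel, on the components of the subgraphs induced by the parts other than $A$.

The value of $\mu$ at least halves with each level, and a set with $\mu=0$ spans no edge. So there are at most $1+\log_2n$ levels, and the total time is $O(n\log^5n/\epsilon)$.

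Every triangle either lies inside one of the sets $A$ or contains an edge between parts, so the output is a transversal. Each level adds at most $2\phi|W|\le12\phi\tau$ edges between parts, for a total of at most $\epsilon\tau$. The sets $A$ are disjoint, so the optima of the graphs $G[A]$ add up to at most $\tau$. Hence the output has at most $(1+\epsilon)\tau$ edges.
\end{proof}

\end{document}
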